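\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\bq}{\overline q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\He}{\mathrm{He}}
\newcommand{\LS}{\mathrm{LS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}

\title{Low-degree hardness of recovery via structureless twins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Low-degree lower bounds for recovery are usually proved one model at a time, often in regimes where the planted structure is easy to detect. Carpentier, Giancola, Giraud and Verzelen found that, in several graph models, the hard regime comes with an almost orthonormal basis of polynomials. Schramm and Wein raised the question of whether hardness of recovery could be explained by a hard testing problem with a better null distribution.

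We show that both phenomena are general. Consider an arbitrary prior on $\R^N$, observed in Gaussian noise or as a small perturbation of a dense random graph. Up to a factor $\mathrm{poly}(D,\log N)$ in the signal strength and a factor two in the degree, the following are equivalent: no polynomial of degree $D$ correlates with any function of the signal; the Appell basis is almost orthonormal; the flattenings of the cumulant tensors are small; the data have \emph{exactly} the same moments up to order $D$ as a twin model in which recovery is information-theoretically impossible because its prior satisfies a log-Sobolev inequality. The first three properties are also equivalent for sparse graphs. This yields a formula for the onset of recovery in exchangeable graph models, and a null distribution without dense subgraphs that closes the detection--recovery gap of the hidden subclique problem up to logarithmic factors.
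\end{abstract}

\section{Introduction}

Many high-dimensional problems have a range of signal strengths in which the signal can be recovered, but apparently not in polynomial time. The usual evidence for such a gap is a low-degree (LD) lower bound, which states that all polynomials of degree $D\gg\log N$ in the $N$ observations fail~\cite{HS17,Wein25}. For detection against a product distribution, an orthonormal basis is available and the performance of the best polynomial is an explicit sum of squares. For recovery, the relevant inner product is that of the planted distribution, and the general tools~\cite{SW22,SoW25,CGGV25} give sufficient conditions for hardness.

Carpentier, Giancola, Giraud and Verzelen~\cite{CGGV25} showed that, for hidden subcliques, block models and seriation, centered subgraph counts are almost orthonormal under the planted distribution in the regime where recovery is hard. This suggests a first question.
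\begin{quote}
\emph{Is almost orthonormality a feature of these models, or does it characterize hardness of recovery?}
\end{quote}
The second question is older. Counting edges detects a hidden subclique well below the threshold at which it can be found. Schramm and Wein~\cite[Appendix B]{SW22} considered whether another null distribution, containing no comparable structure, could make detection as hard as recovery. For the planted submatrix problem, they proved that correcting the mean and the covariance is not enough.
\begin{quote}
\emph{When recovery is hard, is the planted model indistinguishable from a model in which nothing is planted?}
\end{quote}

We study both questions for an arbitrary random signal $X\in\R^N$ with finite moments. Throughout, $N\ge3$ and $D\ge2$. There are two observation schemes.
\begin{itemize}
\item[(G)] \textbf{Gaussian scheme.} We observe $Y=X+Z$, with $Z\sim\mathcal N(0,I_N)$ independent of $X$. We set $\eta=0$.
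\item[(B)] \textbf{Bernoulli scheme.} Let $q\in(0,1/2]$ and $\bq=q(1-q)$. Given $X$, the $Y^\star_e$ are independent Bernoulli variables with means $q+\sqrt{\bq}X_e$, and $Y_e=(Y_e^\star-q)/\sqrt{\bq}$. We assume that $\sqrt{\bq}\,|X|_\infty\le\eta q$ for some $\eta\le1/(2D)$.
\end{itemize}
The models of~\cite{CGGV25} fall under (B), with $N=\binom n2$ and
\begin{equation}\label{eq:latent}
X_{ij}=\Theta_{z_iz_j}/\sqrt{\bq}\ .
\end{equation}
Here $\Theta$ is a symmetric $n\times n$ matrix, and the labels $z_i\in[n]$ are either independent and uniform or form a uniform permutation. The hidden subclique model is $\Theta_{ab}=\lambda\1\{a,b\le k\}$.

\paragraph{Our contributions.}
\begin{enumerate}
\item Our main result is that, if LD polynomials recover nothing about $X$, then after a polylogarithmic reduction of the signal the model has a \emph{structureless twin}. The twin has exactly the same LD moments, and no estimator of any complexity recovers anything in it. Conversely, a twin implies an LD lower bound (Theorems~\ref{thm:main} and~\ref{thm:twin}).
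\item In the same sense, hardness of recovery is equivalent to the almost orthonormality of a canonical basis, and to a bound on cumulants. For exchangeable graph models, this becomes a maximum over single motifs (Theorem~\ref{thm:motif}).
\item For dense hidden subcliques, we obtain a random graph with no dense subgraph in which any $D$ edges have the same law as in the planted model. It exists up to the recovery threshold, within a factor $\mathrm{poly}(D,\log n)$ (Corollary~\ref{cor:graph}). Twins also give a reduction from testing to recovery (Corollary~\ref{cor:reduction}).
\end{enumerate}

\paragraph{A glimpse at the technique.}
We first show that hardness forces each cumulant tensor of $X$ to have a small operator norm, however it is reshaped into a matrix. We then look for a polynomial map $F$ that sends a Gaussian vector to a vector with these cumulants, apart from an added multiple of the identity in the covariance. The same operator norms control both the equations for $F$ and the Jacobian of $F$ at a typical point. It remains to remove the atypical points. We condition the Gaussian measure on a good set of least perimeter, which preserves isoperimetry, and we restore the moments by a bounded reweighting.

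\subsection{Related literature}

\paragraph{Low-degree estimation.}
Schramm and Wein~\cite{SW22} bound the LD correlation by a sum of squared cumulants, and explain heuristically why their use of Jensen's inequality should lose little in hard regimes. Our results confirm this. Almost orthonormal bases were developed in~\cite{CGGV25,CGV25,CV26}. Sharp results are known for specific models, both for recovery~\cite{SoW25,FJSW26} and for testing between planted distributions~\cite{SGSW26}; we do not recover their constants. The closest general equivalence is that of Tsirkas, Wang and Zadik~\cite{TWZ26}. They relate LD estimation of the signal to the annealed Franz--Parisi potential, for Gaussian models with nonnegative cumulants and a regular overlap distribution. We need no such assumption on the prior, but we only describe the onset of recovery.

\paragraph{Detection--recovery gaps.}
Bresler and Jiang~\cite{BJ23} obtain gaps for dense subgraphs by reduction from planted clique. Li~\cite{Li26} derives conditional lower bounds for recovery from tests with very unbalanced errors. Kothari, Vempala, Wein and Xu~\cite{KVWX23} show that LD hardness of refutation is equivalent to the existence of a quiet way to plant a structure. We go in the other direction and quietly remove one.

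\paragraph{Cumulants and functional inequalities.}
Multivariate Appell polynomials and their diagram formulas are classical~\cite{GS86}. Appell tensors and cumulant bounds also appear in recent work on the Kannan--Lov\'asz--Simonovits conjecture~\cite{BKL26,LZ26}, where they give a Poincar\'e inequality for a log-concave measure. Our priors may be discrete, and the inequality is obtained for a different measure with the same first moments. Prescribing cumulants by a polynomial change of a Gaussian variable goes back to Cornish and Fisher~\cite{CF38}; see~\cite{Davie14} for a multivariate version.

\subsection{Organization of the manuscript}
Section~\ref{s:setting} defines recovery and twins, and Section~\ref{s:basis} introduces the basis. The main results are in Section~\ref{s:main}. Section~\ref{s:core} solves the moment problem on which they rest. Limitations are discussed in Section~\ref{s:discussion}. The remaining proofs are in the appendix.

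\section{Setting}\label{s:setting}

Under (B), polynomials are taken to be multilinear and multi-indices belong to $\{0,1\}^N$. Under (G), multi-indices belong to $\mathbb N^N$.

\subsection{Recovery}
The \emph{degree-$D$ maximal correlation} $\rho_D\ge0$ is defined by
\[
\rho_D^2=\sup_{1\le\deg f\le D}\frac{\Var(\E[f(Y)|X])}{\Var f(Y)}\ .
\]
It is the largest correlation between a polynomial of degree at most $D$ in the data and an arbitrary function of the signal. In particular, every square-integrable function $x$ of $X$, or of the labels $z$ in~\eqref{eq:latent}, satisfies
\[
\inf_{\deg f\le D}\E(f(Y)-x)^2\ge(1-\rho_D^2)\Var(x)\ ,
\]
and the constant $1-\rho_D^2$ is optimal.

\subsection{Structureless twins}
A random vector $W$ satisfies the log-Sobolev inequality $\LS(a)$ if $\mathrm{Ent}(u(W)^2)\le2a\,\E|\nabla u(W)|^2$ for all smooth $u$. This implies~\cite[Chapter 5]{BGL14}
\begin{equation}\label{eq:LS}
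\Var u(W)\le a\,\E|\nabla u(W)|^2\ ,\qquad \E e^{\langle t,W-\E W\rangle}\le e^{a|t|^2/2}\quad(t\in\R^N)\ .
\end{equation}

\begin{definition}
Let $\epsilon\in(0,1/2]$. A \emph{$(D,\epsilon)$-twin} of the model is a pair $(X',Y')$ such that:
\begin{itemize}
\item[(a)] $X'$ satisfies $\LS(\epsilon^2)$;
\item[(b)] under (G), $Y'=X'+sZ$ for some $s^2\in[1-\epsilon^2,1]$ and an independent standard Gaussian $Z$; under (B), $\sqrt{\bq}\,|X'|_\infty\le3q/4$ and $Y'$ is generated from $X'$ by the same Bernoulli rule as $Y$;
\item[(c)] $\E f(Y')=\E f(Y)$ for every polynomial $f$ of degree at most $D$.
\end{itemize}
\end{definition}

In a twin, \emph{every} function of $Y'$ has correlation at most $2\epsilon$ with every function of $X'$ (Lemma~\ref{lem:channel}). By~\eqref{eq:LS}, all linear statistics of $Y'$ are sub-Gaussian, so exhaustive search finds no planted pattern either.

\section{Almost orthonormal polynomials for an arbitrary prior}\label{s:basis}

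\paragraph{The basis.}
The Appell polynomials of $X$ are defined by the identity of formal series
\begin{equation}\label{eq:appell}
\sum_{\alpha\in\mathbb N^N} A_\alpha(x)\frac{t^\alpha}{\alpha!}=\frac{e^{\langle t,x\rangle}}{\E e^{\langle t,X\rangle}}\ .
\end{equation}
They satisfy $\partial_iA_\alpha=\alpha_iA_{\alpha-e_i}$, and $\E A_\alpha(X)=0$ for $\alpha\ne0$. Put $a_\alpha=A_\alpha/\sqrt{\alpha!}$, and let $\Psi_\alpha$ be the unbiased polynomial estimator of $a_\alpha$:
\[
\E[\Psi_\alpha(Y)|X=x]=a_\alpha(x)\ .
\]
Thus $\Psi_\alpha=a_\alpha$ under (B), while under (G) each monomial of $a_\alpha$ is replaced by the corresponding Hermite polynomial. The family $(\Psi_\alpha)_{|\alpha|\le D}$ is a basis of the polynomials of degree at most $D$. We write $\Gamma_D=(\E[\Psi_\alpha(Y)\Psi_\beta(Y)])_{|\alpha|,|\beta|\le D}$ for its Gram matrix. The basis of~\cite{CGGV25} centers each connected component of a monomial. Here all nonconstant derivatives are centered, and no symmetry of the prior is needed.

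\paragraph{Two measures of signal strength.}
Let $u_d$ be the largest eigenvalue of $(\E[a_\alpha(X)a_\beta(X)])_{|\alpha|=|\beta|=d}$, with $u_d=0$ if this matrix is empty. A \emph{flattening} of a tensor $T$ is a matrix obtained by splitting its indices into two nonempty groups. We write $\|T\|$ for the largest operator norm of a flattening. Let $\kappa_m$ be the $m$-th cumulant tensor of $X$; under (B), its entries with a repeated index are set to zero. Define
\[
R_D=\max_{1\le d\le D}u_d^{1/(2d)}\ ,\qquad K_D=\max_{2\le m\le D}\|\kappa_m\|^{1/m}\ .
\]
Both quantities are multiplied by $t$ when $X$ is replaced by $tX$, for $t>0$.

\begin{proposition}\label{prop:radius}
Under both schemes, the following holds.
\begin{itemize}
\item[(i)] $1-4D/R_D^2\le\rho_D^2\le4R_D^2$.
\item[(ii)] If $DR_D^2\le1/4$, then $\|\Gamma_D-I\|_{op}\le8DR_D^2+2D\eta$.
\item[(iii)] $K_D\le2D^{3/2}R_D$. Under (G), we also have $R_D\le\sqrt D\,K_{2D}$.
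\end{itemize}
\end{proposition}

\section{Main results}\label{s:main}

\subsection{The equivalence}
We consider four properties, each at a level $(D,\epsilon)$.
\begin{center}
\begin{tabular}{ll}
\texttt{Hardness}: & $\rho_D\le\epsilon$.\\
\texttt{Orthonormality}: & $\|\Gamma_D-I\|_{op}\le\epsilon$.\\
\texttt{Cumulants}: & $K_D\le\epsilon$.\\
\texttt{Twin}: & the model has a $(D,\epsilon)$-twin.
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
There is a numerical constant $c_0$ such that the following holds for every prior, under (G) and under (B). Assume that the signal $X$ has one of the four properties at level $(2D,1/2)$. Let $\epsilon\in(0,1/2]$ and
\[
0<t\le\epsilon\,(D\log N)^{-c_0}\ .
\]
Then the signal $tX$ has the first three properties at level $(D,\epsilon)$. It also has the fourth, provided under (B) that $t\le\epsilon\sqrt q\,(D\log N)^{-c_0}$.

Moreover, we always have $\rho_D^2\ge1-16D^4/K_D^2$.
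\end{theorem}

Hence, up to a factor $\mathrm{poly}(D,\log N)$, nothing can be recovered when $K_{2D}\ll1$, and some function of the signal is recovered almost perfectly when $K_D\gg1$. The successful polynomial is explicit: its coefficients in the basis $(\Psi_\alpha)$ form the eigenvector that defines $R_D$.

Under \texttt{Orthonormality}, the quantity $\sup_{\deg f\le D}\E[xf(Y)]^2/\E f(Y)^2$ equals $\sum_{|\alpha|\le D}\E[xA_\alpha(X)]^2/\alpha!$ up to a factor $1\pm2\epsilon$. By~\eqref{eq:appell}, $\E[xA_\alpha(X)]$ is the joint cumulant of $x$ and the coordinates listed in $\alpha$. So the upper bound of~\cite[Theorem 2.2]{SW22} is asymptotically exact in this regime.

The main implication has the following quantitative form. Here and below,
\[
L_D=CD^3\sqrt{\log N}\ ,
\]
where $C$ is a large numerical constant fixed in Section~\ref{s:core}.

\begin{theorem}\label{thm:twin}
Let $\epsilon\in(0,1/2]$ and assume that $K_D\le\epsilon/(7L_D)$. Under (B), assume also that $\epsilon\le\sqrt q/L_D$. Then the model has a $(D,\epsilon)$-twin. If the law of $X$ is invariant under a group of permutations of the coordinates, the twin can be chosen invariant.
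\end{theorem}

\subsection{Graph models}
Let $X=(X_{ij})_{i<j}$ be exchangeable, that is, invariant in law under relabeling of the $n$ vertices. A \emph{motif} $H$ is a multigraph without loops or isolated vertices, required to be simple under (B). Write $v(H)$ and $e(H)$ for its numbers of vertices and edges, and $\kappa(H)$ for the joint cumulant of the entries of $X$ along a copy of $H$. Let $s(H)$ be the least number of vertices shared by the two parts when the edges are split into two nonempty parts. So $s(H)=0$ if $H$ is disconnected, $s(H)=1$ if $H$ is connected with a cut vertex, and $s(H)=2$ otherwise.

\begin{theorem}\label{thm:motif}
For every exchangeable signal and $n\ge2D$, we have $\Lambda_D/(4D)\le K_D\le4D^2\Lambda_D$, where
\[
\Lambda_D=\max_{H:\ 2\le e(H)\le D}\Big(|\kappa(H)|\,n^{(v(H)-s(H))/2}\Big)^{1/e(H)}\ .
\]
\end{theorem}

With Theorem~\ref{thm:main}, this locates the onset of recovery in model~\eqref{eq:latent} for every matrix $\Theta$ allowed by (B), under both ways of sampling the labels. The next statement covers the six models of~\cite{CGGV25}.

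\begin{corollary}\label{cor:graph}
There is a numerical constant $c$ such that the following holds. Consider model~\eqref{eq:latent} with $n\ge4D$. Assume that $|\Theta_{ab}|\le\lambda$ and $\sum_b|\Theta_{ab}|\le2\lambda k$ for all $a,b$.
\begin{itemize}
\item[(i)] If $\epsilon\le1/2$ and $\frac\lambda q\vee\frac{\lambda k}{\sqrt{nq}}\le\epsilon(D\log n)^{-c}$, then $\rho_D\le\epsilon$ and $\|\Gamma_D-I\|_{op}\le\epsilon$.
\item[(ii)] If $\frac\lambda q\big(1\vee\frac k{\sqrt n}\big)\le(D\log n)^{-c}$, there is an exchangeable random graph with two properties. First, any $D$ of its edge indicators have the same joint law as in $Y^\star$. Second, with probability at least $1-1/n$, the number of edges in every vertex set $S$ is within $|S|^{3/2}\sqrt{\log n}$ of its expectation.
\end{itemize}
\end{corollary}

Consider the hidden subclique model with $q=1/2$, $\lambda=n^{-a}$ and $k=n^{1-b}$, where $0<b<1/2$. The LD recovery threshold is $a=1/2-b$, while counting edges detects the subclique for $a<1-2b$. In the Gaussian version of the model, correcting the mean and covariance of the null leaves detection easy for $a<\frac43(1/2-b)$~\cite{SW22}.

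For every $a>1/2-b$, part (ii) gives a null that agrees with the planted model on all polynomials of degree up to a positive power of $n$. The planted set has an excess of order $\lambda k^2$ edges. When $a<(1-b)/2$, this null has, with high probability, no set of comparable size with such an excess. The gap is therefore closed at the level of exponents.

\subsection{A reduction from testing to recovery}
A procedure that recovers some unpredictable feature of the signal distinguishes the model from its twin. The procedure need not be a polynomial.

\begin{corollary}\label{cor:reduction}
Under (G), let $(X',Y')$ be a $(D,\epsilon)$-twin. Let $x$ be a discrete function of $X$ that takes each value with probability at most $\tau^2$. Suppose that $\varphi(X+\sqrt2Z)=x$ with probability at least $1-\delta$, for some function $\varphi$ with countable range. Then there is a test between $Y$ and $Y'$ whose two error probabilities sum to at most $2\delta+2\tau+\epsilon^2$. It uses two evaluations of $\varphi$ and a fixed list of at most $1/\tau$ values.
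\end{corollary}

Hardness of such recovery thus follows from hardness of testing between two laws with identical moments up to order $D$. The latter remains an assumption, and LD heuristics have known exceptions~\cite{JV26}.

\section{Core of the proof: a moment problem}\label{s:core}

The tensors in the next theorem need not be the cumulants of any distribution.

\begin{theorem}\label{thm:moment}
Let $\sigma>0$. For $2\le m\le D$, let $T_m$ be a symmetric tensor of order $m$ on $\R^N$ with $\|T_m\|\le(\sigma/L_D)^m$. There is a centered random vector $W$ such that
\begin{itemize}
\item[(a)] its cumulants of orders $2,\dots,D$ are $\sigma^2I+T_2,\ T_3,\dots,T_D$;
\item[(b)] it satisfies $\LS(48\sigma^2)$, and $|W|_\infty\le\sigma L_D$.
\end{itemize}
If the $T_m$ are invariant under a group of coordinate permutations, the law of $W$ can be chosen invariant.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
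Apply Theorem~\ref{thm:moment} with $T_m=\kappa_m$ and $\sigma=\epsilon/7$. Then $X'=\E X+W$ satisfies $\LS(\epsilon^2)$. Under (G), $X'+\sqrt{1-\sigma^2}Z$ has the same cumulants as $Y$ up to order $D$. Under (B), we have $\sqrt{\bq}|X'|_\infty\le q/4+q/7$. The cumulants of $X$ and $X'$ agree on tuples of at most $D$ distinct coordinates. Hence so do their multilinear moments, which are those of $Y$ and $Y'$.
\end{proof}

We now prove Theorem~\ref{thm:moment}. By scaling we take $\sigma=1$, and we put $\delta=1/L_D$. Let $G$ be a standard Gaussian vector and $\gamma$ its law. Norms $\|\cdot\|_r$ are those of $L^r(\gamma)$. The Hermite tensors are defined by $e^{\langle t,x\rangle-|t|^2/2}=\sum_j\langle\He_j(x),t^{\otimes j}\rangle/j!$. We write $S[U]$ for the contraction of the last indices of $S$ with all the indices of $U$.

\medskip\noindent\textbf{Step 0: Contracting tensors.}
The next lemma writes a contraction as a product of operators, in the spirit of~\cite{MS12}.

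\begin{lemma}\label{lem:network}
Contract tensors $S^{(1)},\dots,S^{(r)}$, with $r\ge2$, along pairs of indices that belong to distinct tensors. Assume that the graph of contractions is connected and that each tensor keeps a free index. The result $S$ satisfies $\|S\|\le\prod_l\|S^{(l)}\|$.
\end{lemma}

\begin{proof}
A flattening splits the free indices into inputs and outputs. Let $\mathsf{In}$ and $\mathsf{Out}$ be the sets of tensors that have a free input and a free output, respectively. Both are nonempty, and every tensor is in at least one of them. We order the tensors as follows: first those outside $\mathsf{Out}$, by decreasing graph distance to $\mathsf{Out}$; then those in $\mathsf{In}\cap\mathsf{Out}$; finally those outside $\mathsf{In}$, by increasing distance to $\mathsf{In}$.

A tensor outside $\mathsf{Out}$ has a later neighbor, and a tensor outside $\mathsf{In}$ has an earlier one. Orient each contraction from the earlier tensor to the later one. Every tensor now has an incoming and an outgoing index. Applying the tensors in order expresses the flattening of $S$ as a product of flattenings of the $S^{(l)}$, each tensored with an identity.
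\end{proof}

\noindent\textbf{Step 1: A polynomial map with the right cumulants.}
For symmetric tensors $S_m$ of order $m$ with $\|S_m\|\le\delta^m$, let
\[
F(x)=x+\sum_{m=2}^DS_m[\He_{m-1}(x)]\ .
\]
The vector $F(G)$ is centered. We compute its cumulant of order $m\le D$ with the diagram formula~\cite{GS86,PT11}. Each of $m$ vertices selects one term of $F$. It is either a \emph{plain} vertex with one leg, for the term $x$, or a \emph{tensor} vertex with $m'-1$ legs, for the term containing $S_{m'}$. We sum over all pairings of the legs that join distinct vertices and make the $m$ vertices connected. Each pair contracts two indices.

Diagrams with no tensor vertex contribute $I$ if $m=2$, and nothing otherwise. In any other diagram, each plain vertex is paired with a tensor vertex, by connectedness. Diagrams with exactly one tensor vertex contribute $m\cdot(m-1)!\,S_m$. The cumulant is therefore
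\[
\1\{m=2\}I+m!\,S_m+E_m(S)\ ,
\]
where $E_m(S)$ collects the diagrams with $r\ge2$ tensor vertices. It is a symmetric tensor and a polynomial function of $S=(S_2,\dots,S_D)$.

Consider such a diagram, with $j$ pairs between tensor vertices. Connectedness gives $r\le j+1\le2j$. The orders of its $r$ tensors sum to $m+2j$, and each keeps its first index free. By Lemma~\ref{lem:network}, its norm is at most $\delta^{m+2j}$.

To count these diagrams, we choose the tensor vertices ($\binom mr$ ways), their orders (at most $D^r$ ways), the $j$ pairs among their at most $D^2$ legs (at most $D^{4j}$ ways), and the partners of the plain vertices ($(m-r)!$ ways). This gives at most $m!\,D^{6j}/r!$ diagrams. Since $D^6\delta^2\le1/3$,
\[
\|E_m(S)\|\le m!\,\delta^m\sum_{j\ge1}(D^6\delta^2)^j\le m!\,\delta^m/2\ .
\]
So the continuous map $S\mapsto((T_m-E_m(S))/m!)_{2\le m\le D}$ sends the compact convex set $\{\|S_m\|\le\delta^m\text{ for all }m\}$ into itself. By Brouwer's theorem, it has a fixed point. For this choice of $S$, the vector $F(G)$ has property (a). In the invariant case, we apply the argument to invariant tensors, and $F$ is then equivariant.

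\medskip\noindent\textbf{Step 2: A good set with a small boundary.}
Let $p$ be an even integer between $C_1D^2\log(ND)$ and $2C_1D^2\log(ND)$, where $C_1$ is a large numerical constant. Put $\ell=6\sqrt p$. We choose $C$ large in terms of $C_1$, so that
\begin{equation}\label{eq:delta}
\delta\sqrt{2pD}\le1/2\ ,\qquad 4e\delta^2\le1/3\ ,\qquad\ell\le L_D\ .
\end{equation}
The Jacobian of $F$ is $I+J$, where $J(x)=\sum_{j=0}^{D-2}(j+1)S_{j+2}[\He_j(x)]$ is symmetric. We bound it by iterating the noncommutative Khintchine inequality, as in~\cite{HP93,BLNH25}. Write $|\cdot|_r$ for the Schatten norm. For even $r$, matrices $M_i$ and independent standard Gaussians $g_i$, this inequality~\cite{Buchholz01} gives
\[
\E\Big|\sum_ig_iM_i\Big|_r^r\le r^{r/2}\big(|M_{\rm row}|_r^r+|M_{\rm col}|_r^r\big)\ ,
\]
where $M_{\rm row}$ and $M_{\rm col}$ are the horizontal and vertical concatenations of the $M_i$.

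Let $G_1,\dots,G_j$ be independent standard Gaussian vectors. Apply the inequality $j$ times to the matrix $S_{j+2}[G_1\otimes\dots\otimes G_j]$. Each application moves one index to the rows or to the columns. We end with $2^j$ flattenings of $S_{j+2}$, each of rank at most $N^{j+1}$.

If $G=(G_1+\dots+G_j)/\sqrt j$, the generating function gives $\He_j(G)=j^{j/2}\,\E[G_1\otimes\dots\otimes G_j|G]$. By Jensen's inequality, with $r=2p$,
\[
\big(\E|S_{j+2}[\He_j(G)]|_{2p}^{2p}\big)^{1/(2p)}\le(2pj)^{j/2}(2^jN^{j+1})^{1/(2p)}\delta^{j+2}\le e\,\delta^22^{-j}\ .
\]
The last bound also holds for $j=0$. Summing over $j$ gives $(\E|J(G)|_{2p}^{2p})^{1/(2p)}\le4e\delta^2\le1/3$.

Each slice $S_{j+1}(i,\cdot)$ has Euclidean norm at most $\delta^{j+1}$. Recall Gaussian hypercontractivity: $\|g\|_r\le(r-1)^{\deg(g)/2}\|g\|_2$ for polynomials $g$ and $r\ge2$. Together with~\eqref{eq:delta}, it yields
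\[
\|F_i\|_{2p}\le\sqrt{2p}+\sum_{j\ge1}(2pD)^{j/2}\delta^{j+1}\le\ell/3\ .
\]
Now consider the nonnegative polynomial
\[
Q(x)=\tr\big(J(x)^p\big)+\sum_i(F_i(x)/\ell)^p+\sum_i(x_i/\ell)^p\ .
\]
Since $(\tr J^p)^2\le N|J|_{2p}^{2p}$, the bounds above give $\|Q\|_2\le3N3^{-p}$. As $\deg Q\le pD$, its Hermite expansion gives $\E|\nabla Q(G)|\le\sqrt{pD}\,\|Q\|_2$.

For a function $u$ of locally bounded variation, let $\TV(u)$ be the integral of the Gaussian density against the total variation measure of its gradient. Let $\Per(E)=\TV(\1_E)$. By the coarea formula $\TV(u)=\int\Per(\{u>t\})\,dt$, there is $t\in(1/2,1)$ such that $\cA=\{Q<t\}$ satisfies
\begin{equation}\label{eq:per}
\Per(\cA)\le6N\sqrt{pD}\,3^{-p}\le\tfrac1{32}(72N\ell^2)^{-D^2}\ .
\end{equation}
The second inequality holds for $C_1$ large enough. By Markov's inequality, $\gamma(\cA)\ge1/2$. On $\cA$, we have
\begin{equation}\label{eq:good}
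\|I+J(x)\|_{op}\le2\ ,\qquad|F(x)|_\infty\le\ell\ ,\qquad|x|_\infty\le\ell\ .
\end{equation}
In the invariant case, $\cA$ is invariant.

\medskip\noindent\textbf{Step 3: Moving the Gaussian measure into the good set.}
The set $\cA$ may have bottlenecks, so conditioning on it could destroy the log-Sobolev inequality. We use instead a subset of least perimeter, a device close to the minimizing hulls of~\cite{HI01}.

\begin{lemma}\label{lem:cubature}
Let $d\ge1$ be an integer, $\ell\ge\sqrt d$ and $\tau=\frac1{32}(72N\ell^2)^{-d}$. Let $\cA\subset[-\ell,\ell]^N$ satisfy $\gamma(\cA)\ge1/2$ and $\Per(\cA)\le\tau$. There is a probability measure $\nu$ with $\nu(\cA)=1$ that satisfies $\LS(12)$ and has the same moments as $\gamma$ up to order $d$. If $\cA$ is invariant under a group of coordinate permutations, $\nu$ can be chosen invariant.
\end{lemma}

\begin{proof}
We use standard properties of functions of bounded variation~\cite[Chapter 3]{AFP00}, and the Gaussian isoperimetric inequality $\Per(E)\ge\cI(\gamma(E))$. Here $\cI=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the normal distribution function. The function $\cI$ is concave, symmetric about $1/2$, and at least $\min(t,1-t)/2$.

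\emph{Choice of the set.} Let $\Omega$ minimize $\Per$ among the measurable subsets of $\cA$ of Gaussian measure at least $1/3$. Since $\cA$ is bounded, a minimizer exists by compactness and lower semicontinuity. We have $\Per(\Omega)\le\tau$, so isoperimetry forces $\gamma(\Omega)\ge1-2\tau\ge2/3$.

The intersection and the union of two minimizers are thus admissible. By submodularity of the perimeter, both are minimizers. Intersecting the images of $\Omega$ under the group, we may take $\Omega$ invariant. Let $\nu_0=\gamma(\cdot\,|\Omega)$.

\emph{Isoperimetry for $\nu_0$.} Let $\mu$ be the Gaussian boundary measure of $\Omega$, of total mass $\Per(\Omega)$. For a bounded Lipschitz function $w\ge0$, the product rule gives
\begin{equation}\label{eq:leibniz}
\TV(\1_\Omega w)\le\int w\,d\mu+\int_\Omega|\nabla w|\,d\gamma\ .
\end{equation}
Let $u$ be Lipschitz with values in $[0,1]$ and $\nu_0(u>0)\le1/2$. For $t\in(0,1)$, the set $\{\1_\Omega(1-u)>t\}$ lies in $\Omega$ and contains $\Omega\cap\{u=0\}$, so it is admissible. By minimality, the coarea formula and~\eqref{eq:leibniz},
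\[
\Per(\Omega)\le\TV(\1_\Omega(1-u))\le\Per(\Omega)-\int u\,d\mu+\int_\Omega|\nabla u|\,d\gamma\ .
\]
Hence $\int u\,d\mu\le\int_\Omega|\nabla u|\,d\gamma$, and~\eqref{eq:leibniz} gives $\TV(\1_\Omega u)\le2\int_\Omega|\nabla u|\,d\gamma$. We bound the left side from below by the coarea formula, isoperimetry and $\cI(\gamma(\Omega)y)\ge\gamma(\Omega)\cI(y)$. This yields
\begin{equation}\label{eq:iso}
\int_\R\cI\big(\nu_0(u>t)\big)\,dt\le2\int|\nabla u|\,d\nu_0\ .
\end{equation}
For a general bounded Lipschitz $u$, apply this to multiples of the positive and negative parts of $u$ minus a median. Since $\cI$ is symmetric, \eqref{eq:iso} follows for $u$.

\emph{Log-Sobolev inequality for $\nu_0$.} We use the classical rearrangement argument. As $\Omega$ is bounded, it suffices to treat a nonconstant polynomial $u$. Its law under $\nu_0$ has a density $m$ and a distribution function $M$. Applying~\eqref{eq:iso} to all bounded nondecreasing Lipschitz functions of $u$, we get
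\[
\cI(M(t))\le2m(t)\,\E_{\nu_0}\big[|\nabla u|\ \big|\ u=t\big]\quad\text{for almost every }t\ .
\]
In particular, $m>0$ almost everywhere on $\{0<M<1\}$. So $w=M^{-1}\circ\Phi$ is locally absolutely continuous, with $w'=\cI(M(w))/m(w)$. For $g\sim\mathcal N(0,1)$, the variable $w(g)$ has the law of $u$, and Jensen's inequality gives $\E w'(g)^2\le4\int|\nabla u|^2d\nu_0$. Since $g$ satisfies $\LS(1)$, the measure $\nu_0$ satisfies $\LS(4)$.

\emph{Restoring the moments.} Let $\mathcal P\subset L^2(\gamma)$ be the space of polynomials of degree at most $d$. Let $B$ be the operator on $\mathcal P$ that multiplies by $\1_{\Omega^c}$ and projects back onto $\mathcal P$. It is positive semidefinite. By hypercontractivity,
\[
\langle g,Bg\rangle\le\sqrt{2\tau}\,\|g\|_4^2\le\theta\|g\|_2^2\ ,\qquad\text{where }\theta=3^d\sqrt{2\tau}=\tfrac14(8N\ell^2)^{-d/2}\ .
\]
Set $h=(I-B)^{-1}1$. Then $\|h-1\|_2\le2\theta$, and $\int_\Omega hg\,d\gamma=\int g\,d\gamma$ for all $g\in\mathcal P$.

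The univariate Hermite polynomials satisfy $|\He_j(t)|\le(|t|+\sqrt j)^j$, and $\dim\mathcal P\le(2N)^d$. By the Cauchy--Schwarz inequality in the Hermite basis, every $g\in\mathcal P$ satisfies $|g|\le(8N\ell^2)^{d/2}\|g\|_2$ on $[-\ell,\ell]^N$. Thus $1/2\le h\le3/2$ on $\Omega$.

The measure $\nu=h\1_\Omega\gamma$ is therefore a probability measure with the required moments, and it is invariant if $\Omega$ is. Its density with respect to $\nu_0$ varies by a factor at most $3$. By the Holley--Stroock principle~\cite[Proposition 5.1.6]{BGL14}, the log-Sobolev constant is multiplied by at most $3$.
\end{proof}

\noindent\textbf{Step 4: Conclusion.}
By~\eqref{eq:per}, Lemma~\ref{lem:cubature} applies to $\cA$ with $d=D^2$. Let $W=F(G')$ with $G'\sim\nu$. If $\deg f\le D$, then $\deg(f\circ F)\le D^2$, so $\E f(W)=\E f(F(G))$. Hence $W$ is centered and has property (a). By~\eqref{eq:good}, we have $|W|_\infty\le L_D$, and $|\nabla(u\circ F)|\le2|\nabla u|\circ F$ on $\cA$. So $W$ satisfies $\LS(48)$. This proves Theorem~\ref{thm:moment}.\qed

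\section{Discussion}\label{s:discussion}

\subsection{Scope of the equivalence}
Theorem~\ref{thm:main} shows that almost orthonormal bases and twins are both complete methods for proving that nothing can be recovered. It does not describe intermediate regimes, in which some features of the signal are recoverable and others are not. Scheme (B) also requires the edge probabilities to be close to $q$. In particular, the theorem does not cover the conjecture of~\cite{CGGV25} for $\lambda\gg q$, which was studied for block models in~\cite{CGV25}.

\subsection{Sharpness}
Some loss in $D$ is necessary. For $X\sim\mathcal N(0,t^2I)$ under (G), we have $\rho_D\le t$, whereas $\|\Gamma_D\|_{op}=(1+t^2)^D$. We have not optimized the exponents. In sparse graphs, our twins cost an additional factor $\sqrt q$, because their edge probabilities must remain nonnegative. We leave open whether a discrete notion of twin removes this factor, and whether Gaussian twins can always be chosen log-concave.

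\appendix

\section{Proof of the equivalence}

Given $f$, write $g(x)=\E[f(Y)|X=x]$ and $v_e=\Var(Y_e|X)$. On polynomials, the map $f\mapsto g$ commutes with differentiation. Expanding $f$ in the conditional orthogonal basis, made of Hermite polynomials or of the products $(Y-X)^\beta$, gives
\begin{equation}\label{eq:parseval}
\E[f(Y)^2|X]=\sum_\beta\frac{v^\beta}{\beta!}\big(\partial^\beta g(X)\big)^2\ .
\end{equation}
The terms with $\beta\ne0$ sum to $\Var(f(Y)|X)$. This identity holds for Gaussian noise of any variance, and for any conditionally independent coordinates that take two fixed values and have conditional mean $X$.

Under (G), $v_e=1$. Under (B), $v_e=(1+\theta/q)(1-\theta/(1-q))$ with $\theta=\sqrt{\bq}X_e$, so $|v_e-1|\le|\theta|/q\le\eta$. In particular, $1/2\le v^\beta\le2$ when $|\beta|\le D$. In a twin, the conditional variances lie in $[1/4,7/4]$.

\subsection{Proof of Proposition~\ref{prop:radius}}
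Write $R=R_D$. Let $f=\sum_{|\alpha|\le D}c_\alpha\Psi_\alpha$, so that $g=\sum c_\alpha a_\alpha$. Differentiating gives
\[
\frac{\partial^\beta g}{\sqrt{\beta!}}=\sum_{j\ge0}g_{\beta,j}\ ,\qquad g_{\beta,j}=\sum_{\alpha\ge\beta,\ |\alpha-\beta|=j}\binom\alpha\beta^{1/2}c_\alpha\,a_{\alpha-\beta}\ .
\]
Here $g_{\beta,0}=c_\beta$, and $g_{\beta,j}(X)$ is centered for $j\ge1$. By the definition of $R$ and Vandermonde's identity,
\begin{equation}\label{eq:vandermonde}
\sum_\beta\E g_{\beta,j}(X)^2\le R^{2j}\sum_\alpha\binom{|\alpha|}jc_\alpha^2\ .
\end{equation}

\emph{Proof of (i).} For the upper bound, we may assume $R\le1/2$ and $c_0=0$. The triangle and Cauchy--Schwarz inequalities give $\Var g(X)\le|c|^2R^2/(1-R^2)$. By~\eqref{eq:parseval} and Jensen's inequality, $\Var f(Y)\ge|c|^2/2$. Hence $\rho_D^2\le4R^2$.

For the lower bound, we may assume $R^2\ge4D$. Choose $1\le d\le D$ with $u_d=R^{2d}$, and let $c$ be a corresponding unit eigenvector, supported on $|\alpha|=d$. Then $\Var g(X)=R^{2d}$. For each $\beta$, only $j=d-|\beta|$ contributes. By~\eqref{eq:parseval} and~\eqref{eq:vandermonde},
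\[
\E\Var(f(Y)|X)\le2\sum_{j<d}\binom djR^{2j}=2R^{2d}\big((1+R^{-2})^d-1\big)\le\frac{4D}{R^2}\Var g(X)\ .
\]
So $1-\rho_D^2\le4D/R^2$.

\emph{Proof of (ii).} By Minkowski's inequality and~\eqref{eq:vandermonde},
\[
\Big(\sum_\beta\Var\big(\partial^\beta g(X)\big)/\beta!\Big)^{1/2}\le\sum_{j\ge1}(\sqrt DR)^j|c|\le2\sqrt DR\,|c|\ .
\]
Thus~\eqref{eq:parseval} gives $(1-\eta)^D|c|^2\le\E f(Y)^2\le(1+\eta)^D(1+4DR^2)|c|^2$. We conclude using $(1-\eta)^D\ge1-D\eta$ and $(1+\eta)^D\le1+2D\eta\le2$.

\emph{Proof of (iii).} For a tuple $\mathbf i$ of coordinates, let $\alpha(\mathbf i)$ be its vector of multiplicities. Let $M_{a,b}$ be the $N^a\times N^b$ matrix with entries $\E[A_{\alpha(\mathbf i)}(X)A_{\alpha(\mathbf j)}(X)]$. Under (B), we set to zero its rows and columns whose tuple has a repetition.

The matrix with entries $\sqrt{\alpha!/a!}\,\1\{\alpha(\mathbf i)=\alpha\}$ has orthonormal columns. So $M_{a,b}/\sqrt{a!b!}$ has the same operator norm as $(\E[a_\alpha(X)a_\beta(X)])_{|\alpha|=a,|\beta|=b}$. Therefore
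\[
\|M_{d,d}\|_{op}=d!\,u_d\ ,\qquad\|M_{a,b}\|_{op}\le(\sqrt DR)^{a+b}\quad\text{for }a,b\le D\ .
\]
Let $\psi$ be the formal cumulant generating function of $X$. By~\eqref{eq:appell}, the generating function of the numbers $\E[A_\alpha(X)A_\beta(X)]$ is $\exp(\psi(s+t)-\psi(s)-\psi(t))$. Let $\kappa_{a,b}$ be the corresponding flattening of $\kappa_{a+b}$. Expanding the exponential and the logarithm, we get under (G), for $a,b\ge1$,
\begin{equation}\label{eq:partition}
M_{a,b}=\sum_\pi\bigotimes_{P\in\pi}\kappa_{a_P,b_P}\ ,\qquad\kappa_{a,b}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{P\in\pi}M_{a_P,b_P}\ .
\end{equation}
Here $\pi$ ranges over the partitions of the $a+b$ positions in which each block $P$ has $a_P\ge1$ row positions and $b_P\ge1$ column positions. Each factor acts on the positions of its block.

For $a=b=d$, there are at most $d!\,d^d$ such partitions. Hence $u_d\le d^dK_{2D}^{2d}$ under (G). For $m=a+b\le D$, we have $\sum_\pi(|\pi|-1)!\le m^m$, so the second sum has norm at most $(D^{3/2}R)^m$.

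Under (B), $\kappa_{a,b}$ is obtained from this second sum by zeroing the entries with a repeated coordinate. Zeroing whole rows and columns does not increase the norm. It remains to multiply entrywise by the indicator that $\mathbf i$ and $\mathbf j$ are disjoint. On tuples without repetition, this indicator is $2^m\E[\1\{\mathbf i\subset U\}\1\{\mathbf j\subset U^c\}]$, where $U$ is a uniform subset of $[N]$. The norm thus grows by a factor at most $2^m$.\qed

\subsection{Poincar\'e inequalities}

\begin{lemma}\label{lem:channel}
Let $X'$ satisfy $\LS(a)$. Let $Y'$ be generated from $X'$ by one of the channels in~\eqref{eq:parseval}, with conditional variances in $[v_-,v_+]$. Then
\[
\Var(\E[f(Y')|X'])\le\frac a{v_-}\Var f(Y')\ ,\qquad\Var f(Y')\le(a+v_+)\,\E|\nabla f(Y')|^2\ .
\]
The first inequality holds for all square-integrable $f$ when $v_->0$, and the second for all polynomials $f$.
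\end{lemma}

\begin{proof}
By~\eqref{eq:LS}, $\Var g(X')\le a\E|\nabla g(X')|^2$. By~\eqref{eq:parseval}, $v_-|\nabla g(X')|^2\le\Var(f(Y')|X')$. This proves the first inequality for bounded $f$, hence in general by density. For the second, Jensen's inequality gives $\E|\nabla g(X')|^2\le\E|\nabla f(Y')|^2$. Applying~\eqref{eq:parseval} to $f$ and to its partial derivatives gives $\E\Var(f(Y')|X')\le v_+\E|\nabla f(Y')|^2$. We add the two parts of the variance.
\end{proof}

\begin{lemma}\label{lem:poincare}
If $\Var f(Y)\le b\,\E|\nabla f(Y)|^2$ whenever $\deg f\le D$, then $R_D^2\le bD$. Under (B), the same holds with $Y$ replaced by any bounded vector whose coordinates are independent given $X$, with conditional mean $X$.
\end{lemma}

\begin{proof}
Let $w_d$ be the maximum of $\E f(Y)^2$ over $f=\sum_{|\alpha|=d}c_\alpha\Psi_\alpha$ with $|c|=1$. For $d\ge1$, such an $f$ is centered. Since $\partial_i\Psi_\alpha=\sqrt{\alpha_i}\Psi_{\alpha-e_i}$, the squared coefficients of its partial derivatives sum to $d$. Hence $w_d\le bd\,w_{d-1}$, and $w_0=1$. By Jensen's inequality, $u_d\le w_d\le(bD)^d$.
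\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first show that each property at level $(2D,1/2)$ implies
\begin{equation}\label{eq:pivot}
R_D\le(D\log N)^{c_1}
\end{equation}
for a numerical constant $c_1$.
\begin{itemize}
\item \texttt{Hardness}. Proposition~\ref{prop:radius}(i) gives $R_D^2\le6D$.
\item \texttt{Orthonormality}. By Jensen's inequality, $u_d\le\|\Gamma_D\|_{op}\le3/2$ for $d\le D$.
\item \texttt{Twin}. Lemma~\ref{lem:channel} gives $\Var f(Y')\le2\E|\nabla f(Y')|^2$. For $\deg f\le D$, both sides depend only on moments of order at most $2D$, so the inequality holds for $Y$. Lemma~\ref{lem:poincare} gives $R_D^2\le2D$.
\item \texttt{Cumulants}. Under (G), use Proposition~\ref{prop:radius}(iii). Under (B), apply Theorem~\ref{thm:moment} with degree $2D$, $T_m=\kappa_m$ and $\sigma=L_{2D}$. Since $|X|_\infty\le1$, the coordinates of both $X$ and $X'=\E X+W$ are bounded by $M=1+L_{2D}^2$. Let $U,U'\in\{-M,M\}^N$ have conditionally independent coordinates with conditional means $X$ and $X'$. Their multilinear moments agree up to order $2D$, hence so do all their moments up to that order. Lemma~\ref{lem:channel} applied to $U'$, and then Lemma~\ref{lem:poincare} applied to $U$, give $R_D^2\le D(48\sigma^2+M^2)$.
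\end{itemize}
Replacing $X$ by $tX$ multiplies $R_D$ and $\eta$ by $t$. For $c_0$ large enough, \eqref{eq:pivot} and Proposition~\ref{prop:radius} give the first three properties at level $(D,\epsilon)$. The fourth follows from Proposition~\ref{prop:radius}(iii) and Theorem~\ref{thm:twin}, applied under (B) with $\epsilon\sqrt q/L_D$ in place of $\epsilon$. The last assertion combines parts (i) and (iii) of Proposition~\ref{prop:radius}.\qed

\section{Proofs for graph models}

\subsection{Proof of Theorem~\ref{thm:motif}}
Fix $2\le m\le D$ and a flattening of $\kappa_m$. Classify its entries by the pattern of equalities among the $2m$ endpoints of the edges. There are at most $(2m)^{2m}$ patterns. Each determines a motif $H$ and a split of its edges, whose parts share $r\ge s(H)$ vertices and have $v_1$ and $v_2$ other vertices. Under (B), patterns with a repeated edge contribute zero.

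The entries with a given pattern all equal $\kappa(H)$. There are at most $n^{v_2}$ of them in each row and $n^{v_1}$ in each column. By Schur's test, they form a matrix of norm at most $|\kappa(H)|n^{(v(H)-r)/2}\le\Lambda_D^m$. Hence $\|\kappa_m\|\le(4m^2\Lambda_D)^m$.

Conversely, take $H$ with $m$ edges and a split with $s(H)$ shared vertices. Give each vertex of $H$ its own subset of $[n]$, these subsets being disjoint and of size $\lfloor n/v(H)\rfloor\ge n/(4m)$. Fix the images of the shared vertices and let the others range over their subsets. This selects a submatrix of a flattening whose entries all equal $\kappa(H)$. Its norm is at least $|\kappa(H)|(n/(4m))^{(v(H)-s(H))/2}$. Since $v(H)\le2m$, we get $K_D\ge\Lambda_D/(4D)$.\qed

\subsection{Proof of Corollary~\ref{cor:graph}}
Cumulant bounds for permutation models were obtained in~\cite{EGV25} through weighted dependency graphs. The following direct argument treats both samplings at once.

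\begin{lemma}\label{lem:cumulant}
Let $\Theta$ be as in Corollary~\ref{cor:graph}. Let $H$ have $m\ge2$ edges, $v\le n$ vertices and $h$ connected components. For a numerical constant $c_2$,
\[
|\kappa(H)|\le(2m)^{c_2m}\,(\lambda/\sqrt{\bq})^m\,(k/n)^{v-h}\,n^{1-h}\ .
\]
\end{lemma}

\begin{proof}
Let $X^{(1)},\dots,X^{(m)}$ be independent copies of $X$, and let $\omega=e^{2\pi\mathrm i/m}$. Good's formula~\cite{Good75} states that
\begin{equation}\label{eq:goodformula}
\kappa(H)=\frac1m\,\E\prod_{e\in H}\Big(\sum_{r=1}^m\omega^rX_e^{(r)}\Big)\ .
\end{equation}
Indeed, the joint cumulants of order less than $m$ of these sums vanish.

For each vertex $i$ of $H$ and each copy, draw an independent uniform list of $v$ distinct labels. Under independent sampling, $z_i$ is the first entry. Under permutation sampling, we go through the vertices in order, and $z_i$ is the first entry not yet used in that copy. By symmetry, this gives a uniform injection.

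Let $U_i$ be the union of the $m$ lists of $i$, and \emph{link} $i$ and $j$ when $U_i\cap U_j\ne\emptyset$. Let $\mathcal C$ be the component of a fixed vertex in the graph formed by $H$ and the links. Suppose that $\mathcal C$ equals a given proper subset of the vertices. It then contains $m'$ edges of $H$, with $0<m'<m$. The labels inside $\mathcal C$ depend only on the lists inside $\mathcal C$, and likewise outside. Shift the copies cyclically for the vertices of $\mathcal C$. This preserves the law of the lists and the set $\mathcal C$, and it multiplies the product in~\eqref{eq:goodformula} by $\omega^{m'}\ne1$. So this event contributes zero.

On the remaining event, some $h-1$ links complete a fixed spanning forest of $H$ into a tree. There are at most $v^{2(h-1)}$ choices for them. Expand the product into $m^m$ terms. Bound the factor of each forest edge $ij$ by $\sum_{a\in U_i,b\in U_j}|\Theta_{ab}|/\sqrt{\bq}$, and that of each other edge by $\lambda/\sqrt{\bq}$. Bound the indicator of each chosen link by $|U_i\cap U_j|$.

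The sets $U_i$ are independent, have size at most $mv$, and contain each label with probability at most $mv/n$. We integrate them out from the leaves of the tree. Each of the $v-h$ forest edges contributes at most $(mv)^2\,2\lambda k/(n\sqrt{\bq})$, and each link at most $(mv)^2/n$. The result follows since $v\le2m$.
\end{proof}

We always have $h+s(H)\ge2$ and $v-h\le m$. Lemma~\ref{lem:cumulant} therefore gives
\[
|\kappa(H)|\,n^{(v-s(H))/2}\le(2m)^{c_2m}\Big(\frac\lambda{\sqrt{\bq}}\Big)^m\Big(\frac k{\sqrt n}\Big)^{v-h}\ .
\]
By Theorem~\ref{thm:motif}, for a numerical constant $c_3$,
\begin{equation}\label{eq:Kbound}
K_{2D}\le D^{c_3}\frac\lambda{\sqrt q}\Big(1\vee\frac k{\sqrt n}\Big)\ .
\end{equation}
For (i), let $t=\epsilon(D\log N)^{-c_0}$. If $c$ is large enough, the signal $X/t$ satisfies the assumption of (B) and has $K_{2D}\le1/2$. We apply Theorem~\ref{thm:main} to it.

For (ii), \eqref{eq:Kbound} allows us to apply Theorem~\ref{thm:twin} with $\epsilon=\sqrt q/L_D$, and we obtain an exchangeable twin. The joint law of $D$ binary variables is determined by their multilinear moments, which gives the first property.

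By Hoeffding's lemma and~\eqref{eq:LS}, the number of edges of the twin in a set $S$ is sub-Gaussian with variance proxy $\binom{|S|}2(1/4+\bq\epsilon^2)\le|S|^2/6$. It deviates from its mean by more than $|S|^{3/2}\sqrt{\log n}$ with probability at most $2n^{-3|S|}$. A union bound gives a total probability at most $\sum_{s\ge2}2n^{-2s}\le1/n$.\qed

\section{Proof of Corollary~\ref{cor:reduction}}
Let $s$ be the noise level of the twin. Given an input $y$, draw independent standard Gaussian vectors $Z_0,Z_+,Z_-$ and set
\[
y_\pm=y\pm sZ_0+\sqrt{1-s^2}\,Z_\pm\ .
\]
Let $p_a$ be the probability that $\varphi(y_+)=a$ when $y=Y'$. The list consists of the values $a$ with $p_a>\tau$. The test declares $Y$ when $\varphi(y_+)=\varphi(y_-)$ and this value is not in the list.

If $y=Y$, each pair $(X,y_\pm)$ has the law of $(X,X+\sqrt2Z)$. So both evaluations return $x$ with probability at least $1-2\delta$. Moreover, $x$ is in the list with probability at most $\tau$.

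If $y=Y'$, then $y_+$ and $y_-$ are independent given $X'$, with law $\mathcal N(X',(1+s^2)I)$. Let $g_a(X')$ be the conditional probability that $\varphi(y_+)=a$. By Lemma~\ref{lem:channel}, $\Var g_a(X')\le\epsilon^2p_a$. The error probability is therefore
\[
\sum_{a:\,p_a\le\tau}\E g_a(X')^2\le\sum_{a:\,p_a\le\tau}(p_a^2+\epsilon^2p_a)\le\tau+\epsilon^2\ .
\]
Adding the two errors concludes the proof.\qed

\end{document}
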